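\documentclass[sigconf,nonacm]{acmart}
\setcopyright{none}
\usepackage{amsmath,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}

\title{Momentum Decay: A Short Convergence Proof \\ with One Paraboloid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Wolfe, Li and Kyrillidis proved that gradient descent with a
decaying momentum parameter converges on smooth convex functions, at
rate $O(1/T)$ for the averaged iterate. We give a simpler proof, with
the same step sizes and the same constant. It uses one property of the
objective: its tangent planes lie below a fixed paraboloid. No
co-coercivity inequality is quoted, and no gradient norm has to be
estimated or cancelled. The argument also improves the constant and
extends to all nonincreasing momentum schedules in $[0,1)$, including
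the \textsc{Demon} rule.
\end{abstract}

\maketitle
\pagestyle{plain}

\section{Introduction}

\noindent\textbf{Motivation.}
Chen et al.\ \cite{demon} proposed \textsc{Demon}, a rule that lowers
the momentum parameter during training. Their main theoretical result
\cite[Theorem 1]{demon} is an explicit $O(1/T)$ bound for smooth convex
objectives, with constant step size and momentum
$\beta_t=\frac{t+1}{t(t+2)}$. (Their second theorem, on Adam, is
restated from other work and is not considered here.) We ask how little
is needed to prove this bound.

\medskip
\noindent\textbf{Momentum analysis.}
The only earlier proof of the bound that we know is the original one,
which adapts Ghadimi et al.\ \cite{ghadimi}. It expands the squared
distance from an auxiliary point to a minimizer $\theta^\star$. This
produces a squared gradient norm, which is offset by quoting two
co-coercivity inequalities, among them
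\begin{equation}\label{eq:coco}
f(\theta)-f^*+\tfrac{1}{2L}\norm{\nabla f(\theta)}^2
\le \langle \nabla f(\theta),\theta-\theta^\star\rangle .
\end{equation}
The two are mixed with a weight $\lambda$, and the gradient terms are
collected and shown to have a nonpositive total. Fixing $\lambda=1$ from
the start shortens that proof. It still leaves the expansion, the
separate proof of \eqref{eq:coco}, and the cancellation. These three
steps also appear in the 2026 analysis of constant momentum by Wang and
Yurtsever \cite{wang}.

\medskip
\noindent\textbf{This paper.}
We keep the auxiliary point of \cite{ghadimi,demon} and replace the
three steps by one. Our contributions are:
\begin{itemize}[leftmargin=*]
\item A short, self-contained proof of the full theorem
(Theorem~\ref{thm:main}). Its key step is that \emph{a nonnegative
quadratic with leading term $\norm{u}^2$ is at least the squared
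distance to its vertex.}
\item Weaker assumptions and a better constant at no extra cost. The
objective need not be differentiable, and the term $\frac34L$ in the
bound can be lowered to $\frac12L$.
\item The same argument for every nonincreasing schedule in $[0,1)$
(Theorem~\ref{thm:general}). This covers the rule used in the
experiments of \cite{demon}, which differs from the one in their
theorem.
\end{itemize}

\section{Preliminaries}

\noindent\textbf{SGDM.}
Let $f:\mathbb{R}^p\to\mathbb{R}$ be convex with $L$-Lipschitz gradient,
$L>0$, and let $\theta^\star$ be a minimizer, with value $f^*$. With
exact gradients $g_t=\nabla f(\theta_t)$, SGD with momentum (SGDM) is
the heavy-ball iteration \cite{polyak}
\begin{equation}\label{eq:sgdm}
\theta_{t+1}=\theta_t-\alpha g_t+\beta_t(\theta_t-\theta_{t-1}),
\qquad t\ge1,
\end{equation}
started at rest: $\theta_0=\theta_1$.\footnote{This convention is
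implicit in \cite{demon}, whose proof uses it. It cannot be dropped: for
$f=\frac L2\norm{\cdot}^2$ and $\theta_1=0\ne\theta_0$, the bound would
fail at $T=2$.} Write $\bar\theta_T=\frac1T\sum_{t=1}^T\theta_t$.

\medskip
\noindent\textbf{Tangent planes.}
In all proofs we translate so that $\theta^\star=0$ and $f^*=0$, and we
put $f_t=f(\theta_t)\ge0$. The tangent plane
$\ell_t(u)=f_t+\langle g_t,u-\theta_t\rangle$ satisfies
\begin{equation}\label{eq:sandwich}
\ell_t(u)\le f(u)\le\tfrac L2\norm{u}^2 \qquad\text{for all }u .
\end{equation}
The first inequality is convexity. The second follows from
$\nabla f(0)=0$ and $f(u)=\int_0^1\langle\nabla f(su),u\rangle\,ds$.

\section{Decaying momentum: a short proof}

\noindent\textbf{Formal intuition.}
With momentum, a gradient computed at one point is in effect applied at
another. We therefore want an estimate for a gradient step that does not
depend on where the gradient was computed.

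\begin{lemma}\label{lem:step}
Let $\ell$ be an affine function with gradient $g$, such that
$\ell(u)\le\frac L2\norm{u}^2$ for all $u$. If $0<a\le 1/L$, then for
every $z$,
\[
2a\,\ell(z)\le\norm{z}^2-\norm{z-ag}^2 .
\]
\end{lemma}

\noindent\textit{Proof.}
The quadratic $q(u)=\norm{u}^2-2a\,\ell(u)$ is nonnegative and has its
vertex at $ag$. Hence $q(z)=q(ag)+\norm{z-ag}^2\ge\norm{z-ag}^2$. \qed

\medskip
\noindent\textbf{Convergence analysis.}
We now prove the theorem of Chen et al.

\begin{theorem}\label{thm:main}
Let $f$ be convex with $L$-Lipschitz gradient and minimizer
$\theta^\star$. Run \eqref{eq:sgdm} with
$\beta_t=\frac1t\cdot\frac{t+1}{t+2}$ and $0<\alpha\le\frac{2}{3L}$.
Then for every $T\ge1$,
\[
f(\bar\theta_T)-f^*\le
\frac{\norm{\theta_1-\theta^\star}^2}{T}
\Big(\frac34L+\frac1{2\alpha}\Big).
\]
\end{theorem}

\noindent\textit{Proof.}
Put $z_t=\theta_t+\frac1t(\theta_t-\theta_{t-1})$ and
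$a_t=\frac{t+2}{t+1}\alpha\in[\alpha,1/L]$. By \eqref{eq:sgdm},
\[
z_{t+1}=\theta_t+\tfrac{t+2}{t+1}(\theta_{t+1}-\theta_t)=z_t-a_tg_t .
\]
Apply Lemma~\ref{lem:step} to $\ell_t$. Since $\ell_t$ is affine, with
$\ell_t(\theta_t)=f_t$ and $\ell_t(\theta_{t-1})\le f_{t-1}$, we get
\begin{equation}\label{eq:step}
\norm{z_t}^2-\norm{z_{t+1}}^2\ge 2a_t\ell_t(z_t)
\ge 2a_tf_t+\tfrac{2a_t}{t}(f_t-f_{t-1}).
\end{equation}
As $a_t/t$ decreases and $f_t\ge0$, the nonnegative quantity
$E_t=\norm{z_t}^2+\frac{2a_t}{t}f_{t-1}$ satisfies
$E_t-E_{t+1}\ge2a_tf_t$. Jensen's inequality and summation give
\begin{equation}\label{eq:sum}
2\alpha Tf(\bar\theta_T)\le\sum_{t=1}^T2a_tf_t\le E_1
=\norm{\theta_1}^2+3\alpha f_1 .
\end{equation}
Use $f_1\le\frac L2\norm{\theta_1}^2$ and divide by $2\alpha T$. \qed

\medskip
\noindent\textbf{Further consequences.}
The first summand in \eqref{eq:sum} is $3\alpha f_1$. Cancelling it
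leaves $\sum_{t=2}^Tf_t\le\norm{\theta_1}^2/(2\alpha)$, so
Theorem~\ref{thm:main} holds with $\frac12L$ in place of $\frac34L$.

Smoothness entered only through \eqref{eq:sandwich}. Thus the proof
applies, with arbitrary subgradients $g_t$, to every convex $f$
satisfying $f(u)-f^*\le\frac L2\norm{u-\theta^\star}^2$ for all $u$.
The same is true of the following extension to other schedules.

\begin{theorem}\label{thm:general}
Let $f$ be as in Theorem~\ref{thm:main}. Run \eqref{eq:sgdm} with
$1>\beta\ge\beta_1\ge\dots\ge\beta_T\ge0$ and
$0<\alpha\le(1-\beta)/L$. Then
\[
f(\bar\theta_T)-f^*\le
\frac{\norm{\theta_1-\theta^\star}^2}{T}
\Big(\frac{\beta L}{2(1-\beta)^2}+\frac1{2\alpha}\Big).
\]
\end{theorem}

\noindent\textit{Proof.}
Set $c_{T+1}=c_{T+2}=0$ and $c_t=\beta_t(1+c_{t+1})$ for $t=T,\dots,1$.
Backward induction gives $0\le c_{t+1}\le c_t\le\beta/(1-\beta)$. So
$a_t=\alpha(1+c_{t+1})$ satisfies
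$\alpha\le a_t\le\alpha/(1-\beta)\le1/L$, and $a_tc_t$ is nonincreasing.
With $z_t=\theta_t+c_t(\theta_t-\theta_{t-1})$ we have, for $t\le T$,
\[
z_{t+1}=\theta_t+(1+c_{t+1})(\theta_{t+1}-\theta_t)=z_t-a_tg_t .
\]
Hence \eqref{eq:step} holds with $c_t$ in place of $1/t$, and
$E_t=\norm{z_t}^2+2a_tc_tf_{t-1}$ satisfies $E_t-E_{t+1}\ge2a_tf_t$.
As before,
\[
2\alpha Tf(\bar\theta_T)\le E_1\le
\norm{\theta_1}^2\Big(1+\frac{\alpha\beta L}{(1-\beta)^2}\Big),
\]
which is the claim. \qed

\medskip
For $\beta_{\rm init}\in[0,1)$, the \textsc{Demon} rule
\[
\beta_t=\frac{\beta_{\rm init}(1-t/T)}
{1-\beta_{\rm init}+\beta_{\rm init}(1-t/T)}
\]
is nonincreasing on $0\le t\le T$, from $\beta_{\rm init}$ to $0$.
Theorem~\ref{thm:general} therefore applies to it with
$\beta=\beta_{\rm init}$.

\section{Related work}

The auxiliary point, and the pairing of its squared norm with the
previous function value, come from Ghadimi et al.\ \cite{ghadimi}, who
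treat constant momentum and one increasing schedule. The coefficient
$1/t$ and the identity $z_{t+1}=z_t-a_tg_t$ in
Theorem~\ref{thm:main} are from \cite{demon}. The change of variables in
Theorem~\ref{thm:general} is the iterate-moving-average form of Sebbouh,
Gower and Defazio \cite{sebbouh}; see also \cite{defazio,handbook}.

Goujaud, Taylor and Dieuleveut \cite{goujaud} showed that a quadratic
upper bound can replace smoothness, both for the averaged subgradient
method and for heavy ball with the increasing schedule of
\cite{ghadimi}. They derive \eqref{eq:coco} from that bound and
convexity \cite[Theorem 2.6]{goujaud}. Lemma~\ref{lem:step} is another
form of the same fact: for a tangent plane and $a=1/L$, the statement
$q(ag)\ge0$ rearranges to \eqref{eq:coco}. Writing a quadratic around
its vertex is also familiar from Nesterov's estimate sequences
\cite[Section 2.2]{nesterov}. We claim no new inequality. The
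simplification is that this form is immediate from \eqref{eq:sandwich}
and can be evaluated directly at $z_t$, where it is already the one-step
estimate.

Sun et al.\ \cite{sun} obtain a last-iterate rate for nonincreasing
momentum, with coercive objectives and step sizes proportional to
$1-\beta_t$. Recent papers on lower bounds \cite{ma} and randomized
schedules \cite{he} concern a different question, namely how fast heavy
ball can be made to converge.

\section{Conclusion}

The convergence theorem for decaying momentum follows from comparing
each tangent plane with one paraboloid and summing. The proof needs only
convexity and a quadratic upper bound at a minimizer. With exact
gradients, it also gives an $O(1/T)$ guarantee for the \textsc{Demon}
schedule itself.

\end{document}
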